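# Statistical and Computational Limits of Survival Function Estimation via Censored Kernel Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** A conditional survival function can be estimated by fitting censored kernel quantile regressions and inverting them. In this article we determine how accurate any estimator based on such a model can be. Suppose that the quantile functions at a set $U$ of levels lie in a ball of radius $B$ in a reproducing kernel Hilbert space. Follow-up ends at time $\kappa$ and is complete with probability bounded away from zero, and the censoring distribution is known or accurately estimated. Call an interval $(a,b)\subset(0,1)$ a gap if it contains no level of $U$. In the worst case over the covariate dimension, the limiting minimax integrated squared error on $[0,\kappa]$ is $\kappa\sup(b-a)^2/4$, the supremum being over gaps. We give a polynomial-time algorithm that attains the generally larger value $\kappa\sup(b-a)(1-b)$, and prove two matching lower bounds for the radial kernel with growing $B$. The first covers all polynomial-time algorithms, assumes subexponential hardness of learning with errors, and allows the model an arbitrarily small uniform approximation error. The second is unconditional, covers statistical query algorithms, and uses the exact model. With $m$ optimally placed levels, the two limits are asymptotic to $\kappa/(4m^2)$ and $\kappa/(2m)$.

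*Key words and phrases:* Censored kernel quantile regression; Computational lower bound; Conditional survival function.

## 1 Introduction

The survival function is the basic summary of a censored lifetime. Without covariates, the estimator of Kaplan and Meier (1958) recovers it over the follow-up period at little computational cost. With many covariates a model is needed, and one must ask both how much the model reveals and how much of that can be computed.

Let $T$ be a survival time and $\mathbf X$ a $d$-dimensional covariate. The target is the conditional survival function (CSF) $S(t|\mathbf x)=P(T>t|\mathbf X=\mathbf x)$. Quantile regression describes it through its inverse. Powell (1986) and Ying, Jung and Wei (1995) model a single quantile level and are led to nonconvex criteria. Portnoy (2003), Peng and Huang (2008), and Chen (2018) model a whole range of levels, which permits sequential computation.

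Shin, Zhang and Wu (2017) place the quantile functions in a reproducing kernel Hilbert space (RKHS), fit them by censored kernel quantile regression (CKQR), and aggregate the fits into a CSF estimator. Two attractions of CKQR are that the fit at one level needs no model at other levels, and that the kernel accommodates many covariates. Their theory stops at a level $\tau_0$, beyond which some quantiles are not estimable. A quantile that exceeds the follow-up time for some subjects is still informative about the others, so it is natural to try to pass $\tau_0$ while keeping both attractions.

We determine how far this can go. For a set $U\subset(0,1)$ of modeled levels, put

$$
\Delta_{\rm stat}(U)=\sup\frac{(b-a)^2}{4},\qquad \Delta_{\rm comp}(U)=\sup\,(b-a)(1-b). \tag{1}
$$

Both suprema run over all *gaps*, meaning intervals $(a,b)\subset(0,1)\setminus U$, not necessarily maximal. They are zero if there is no gap. Taking the left half of a gap shows that $\Delta_{\rm stat}\le\Delta_{\rm comp}$.

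When the censoring distribution is known, $\Delta_{\rm stat}$ is the dimension-free minimax squared error per unit of follow-up. The value $\Delta_{\rm comp}$ is attainable in time polynomial in the dimension and the RKHS radius. Efficient statistical query algorithms cannot improve it. Under a standard lattice assumption, neither can any polynomial-time algorithm that tolerates a small uniform error in the model. Leaving a short interior interval of length $w$ unmodeled thus costs order $w^2$ statistically and order $w$ computationally.

The closest earlier work concerns halfspaces with Massart noise of rate $\eta$. Nasser and Tiegel (2022), sharpening Diakonikolas and Kane (2022), show that classification error $\eta$ is optimal for efficient statistical query algorithms. Diakonikolas, Kane, Manurangsi and Ren (2022) obtain hardness up to a constant factor from learning with errors. We borrow their idea of a periodic signal that fades in the tails of a hidden direction. Our algorithm borrows the inverse-margin weighting of Chen, Koehler, Moitra and Yau (2020), Chandrasekaran, Kontonis, Stavropoulos and Tian (2024), and Diakonikolas and Zarifis (2024). The case without gaps is related to Kalai (2007), who learns Lipschitz functions all of whose level sets are halfspaces. The contribution here is the pair of formulas (1) for an arbitrary set of levels, with the exact constant in the reduction from learning with errors as well as in the query bound.

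Section 2 introduces the model. Section 3 gives the statistical limit and the computational lower bounds, and Section 4 the matching algorithm. The role of estimability and the choice of levels are treated in Section 5, and Section 6 concludes. Proofs are collected in the *supplementary materials* at the end.

## 2 Censored Kernel Quantile Models

We observe $n$ independent copies of $(Y,\delta,\mathbf X)$, where $Y=\min(T,C)$, $\delta=\mathbb 1(T\le C)$, and $C$ is the censoring time. Write $F(t|\mathbf x)=P(T<t|\mathbf x)$ and $G(t|\mathbf x)=P(C\ge t|\mathbf x)$. A conditional $u$th quantile is any $Q_u$ with $P(T<Q_u(\mathbf x)|\mathbf x)\le u\le P(T\le Q_u(\mathbf x)|\mathbf x)$. Let $\mathcal H_K$ be the RKHS of a kernel with $K(\mathbf x,\mathbf x)\le1$. An intercept can be included by using $(1+K)/2$.

Fix $\kappa>0$, $c_0\in(0,1]$, and a nonempty $U\subset(0,1)$. The class $\mathcal P(U,B,\zeta)$ consists of the distributions satisfying the following conditions.

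(A1) $T\ge0$, $T\perp C|\mathbf X$, $C\le\kappa$, and $G(\kappa|\mathbf X)\ge c_0$ almost surely.

(A2) For each $u\in U$, there are a conditional quantile $Q_u$ and a function $f_u$ with $\|f_u\|_{\mathcal H_K}\le B$ such that $|f_u(\mathbf X)-Q_u(\mathbf X)|\le\zeta$ almost surely.

The exact model has $\zeta=0$. The covariate distribution is unrestricted, and quantiles may exceed $\kappa$. The risk of an estimator is

$$
R(\hat S)=E\int_0^\kappa\{\hat S(t|\mathbf X)-S(t|\mathbf X)\}^2dt,
$$

where the expectation covers the sample and a new $\mathbf X$. This is the squared-error version of the criterion used by Shin, Zhang and Wu (2017), restricted to the follow-up period.

The upper bounds use an estimate $\hat G$ with values in $[c_0,1]$, independent of the sample. Its error is

$$
e_G=E\sup_{0\le t\le\kappa}|G(t|\mathbf X)/\hat G(t|\mathbf X)-1|,
$$

which is zero if $G$ is known. The weight $\delta/G(Y|\mathbf X)$ of CKQR recovers the check loss only on the event $T\le\kappa$. Since subjects may outlive the study, we use instead

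$$
Z(t)=1-\mathbb 1(Y\ge t)/\hat G(t|\mathbf X),\qquad 0\le t\le\kappa, \tag{2}
$$

in the spirit of Ying, Jung and Wei (1995) and De Backer, El Ghouch and Van Keilegom (2019). By (A1), its conditional mean differs from $F(t|\mathbf X)$ by at most $|G/\hat G-1|$.

All lower bounds use the following *radial setting*:

$$
\mathbf X\in\{-1,1\}^d,\qquad K(\mathbf x,\mathbf x')=\exp\{-\|\mathbf x-\mathbf x'\|^2/(4d)\},\qquad C\equiv\kappa .
$$

For uniform covariates and even $d$, this is the population version of the median-distance bandwidth of Shin, Zhang and Wu (2017). Censoring is purely administrative, so estimation of $G$ plays no part in the lower bounds.

## 3 Survival Function Estimation

### 3.1 The Statistical Limit

**Theorem 1.** *For every kernel as above, there is an estimator such that, throughout $\mathcal P(U,B,\zeta)$,*

$$
R(\hat S)\le\kappa\Delta_{\rm stat}(U)+\frac\kappa n+\frac{4B}{c_0\sqrt n}+2\zeta+2\kappa e_G .
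$$

*In the radial setting with $B\ge3\kappa$, every estimator has worst-case risk at least $\kappa\Delta_{\rm stat}(U)(1-n2^{-d})$ over $\mathcal P(U,B,0)$.*

A sample size quadratic in $B$ therefore suffices to approach the limit in every dimension. The estimator solves nonconvex problems, however.

### 3.2 Computational Lower Bounds

Regard $U$, $\kappa$, $\zeta$, and the desired accuracy as fixed. An estimator is *polynomial-time* if its sample size, fitting time, and evaluation time are polynomial in $d$ and $B$.

The first bound rests on the learning with errors problem of Regev (2009). Let $\mathbf s$ be uniform on $\{-1,1\}^N$. A planted sample consists of pairs $(\boldsymbol\alpha,y)$, independent given $\mathbf s$, with $\boldsymbol\alpha$ uniform on $[0,1)^N$ and $y=\mathbf s^T\boldsymbol\alpha+e \bmod 1$. The error $e$ is centered normal with standard deviation $1/N$. In a null sample, $y$ is uniform and independent of $\boldsymbol\alpha$.

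(L) No algorithm with time and sample size $2^{O(N^{2/3})}$ distinguishes planted from null samples with advantage bounded away from zero.

Condition (L) follows from the usual subexponential hardness assumption for learning with errors. See Section 2 of Diakonikolas, Kane, Manurangsi and Ren (2022), which builds on Micciancio (2018) and Gupte, Vafa and Vaikuntanathan (2022).

**Theorem 2.** *Assume (L), and fix $U$, $\zeta>0$, and $\varepsilon>0$. In the radial setting, no polynomial-time estimator satisfies*

$$
R(\hat S)\le\kappa\{\Delta_{\rm comp}(U)-\varepsilon\}
$$

*throughout $\mathcal P(U,B,\zeta)$ for all $d$ and $B$.*

The second bound removes both (L) and the approximation error, for a restricted class of algorithms. A *statistical query algorithm* (Kearns (1998)) with tolerance $\xi$ adaptively chooses functions $\phi(Y,\delta,\mathbf X)\in[-1,1]$. For each, it receives an arbitrary value within $\xi$ of $E\phi$.

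**Theorem 3.** *Fix $U$ and $0<\varepsilon<\Delta_{\rm comp}(U)$. There are $c_1,c_2>0$ such that the following holds in the radial setting for all large $d$, with $B=\kappa\exp(c_1\sqrt d\log d)$. For any possibly randomized algorithm making at most $e^{c_2d}$ queries of tolerance $e^{-c_2d}$, there are a distribution in $\mathcal P(U,B,0)$ and valid answers for which*

$$
R(\hat S)\ge\kappa\{\Delta_{\rm comp}(U)-\varepsilon\}.
$$

*Under this distribution $\mathbf X$ is uniform, and the conditional density of $T$ on $(0,\kappa)$ lies between positive constants free of $d$.*

In this model Theorem 1 needs only $e^{O(\sqrt d\log d)}$ observations, and $e^{c_2d}$ exceeds every polynomial in $B$. The examples behind both theorems satisfy (A2) at *every* level outside a single gap.

## 4 Computational Algorithm

Divide $(0,1)$ into $k$ intervals of equal length, and choose one point of $U$ from each interval that meets $U$. Call the resulting grid $U_k=\{u_1<\dots<u_m\}$. Put $u_0=0$, $u_{m+1}=1$, and $h_j=u_{j+1}-u_{j-1}$ for $1\le j\le m$. Write $[z]=\min\{\max(z,0),\kappa\}$.

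The algorithm maintains functions $g_1,\dots,g_m$ in the ball of radius $B$, initially zero. At a point $\mathbf x$, let $t_0=0$ and $t_j=[g_j(\mathbf x)]$. Let $J\in\{0,\dots,m\}$ be the largest index for which $g_1(\mathbf x),\dots,g_J(\mathbf x)$ are all less than $\kappa$. Set $p=\min\{u_{J+1},(1+u_J)/2\}$. The current estimate of $F$ is

$$
F_g(t|\mathbf x)=\begin{cases}\frac12u_1+\frac12\sum_{1\le j<J}h_j\mathbb 1(t_j<t)&\text{if }t\le t_J,\\[2pt] p&\text{if }t>t_J.\end{cases}\tag{3}
$$

For $1\le j\le m$, define the weights

$$
\omega_j=\begin{cases}h_j&\text{if }j<J,\\ 2&\text{if }j=J,\\ (1+u_J-2p)\dfrac{\kappa-t_J}{\max\{\kappa-t_J,\ g_{J+1}(\mathbf x)-\kappa\}}&\text{if }j=J+1,\\ 0&\text{if }j>J+1.\end{cases}\tag{4}
$$

The first fitted quantile that reaches the end of follow-up is still updated, with a weight that decreases in its overshoot.

At observation $i$, evaluate these quantities at $\mathbf X_i$ and update

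$$
g_j\leftarrow\Pi\big(g_j-\nu\omega_j\{Z_i(t_j)-u_j\}K(\mathbf X_i,\cdot)\big),\qquad \nu=c_0B\sqrt{m/(7n)}, \tag{5}
$$

where $\Pi$ projects onto the ball. Let $1-\hat S$ be the average of the $n$ functions (3) in force just before the updates. Each of these is nondecreasing in $t$, so no correction for quantile crossing is needed. Fitting, or evaluation at a point, takes $O(kn^2)$ arithmetic operations and kernel evaluations.

**Theorem 4.** *For every kernel with $K(\mathbf x,\mathbf x)\le1$, this estimator satisfies, throughout $\mathcal P(U,B,\zeta)$,*

$$
R(\hat S)\le\kappa\Delta_{\rm comp}(U)+\frac{2\kappa}k+\frac B{c_0}\sqrt{\frac{7k}n}+5\zeta+10Be_G .
$$

Taking $k\asymp n^{1/3}$ makes the second and third terms $O\{(\kappa+B/c_0)n^{-1/3}\}$. In particular, suppose that all levels are modeled exactly and $G$ is known. The CSF is then estimated consistently on all of $[0,\kappa]$ in polynomial time, with no estimability, density, or design condition.

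**Corollary 1.** *Assume (L). In the radial setting with $\zeta>0$, the infimum of the worst-case risks of polynomial-time estimators lies between $\kappa\Delta_{\rm comp}(U)$ and $\kappa\Delta_{\rm comp}(U)+5\zeta$.*

## 5 Additional Issues

### 5.1 The Role of Estimability

The difference between the two limits is caused by quantiles that exceed the follow-up time.

**Proposition 1.** *Suppose that, in addition to (A1) and (A2), $Q_u(\mathbf X)\le\kappa$ almost surely for every $u\in U$. Then an estimator computable with polynomially many operations in $n$ satisfies*

$$
R(\hat S)\le\kappa\Delta_{\rm stat}(U)+\kappa/n+2B/(c_0\sqrt n)+2\zeta+4Be_G .
$$

Computation thus costs nothing in the limit when every modeled quantile is estimable, which is the range for which CKQR was designed.

### 5.2 Choice of Quantile Levels

Table 1 evaluates (1) for some familiar sets. The constant estimator $1/2$ has risk at most $\kappa/4$. Under the conditions of Theorem 2 or 3, a model for the median alone therefore gives an efficient algorithm no worst-case improvement at all.

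| $U$ | $\sqrt{\Delta_{\rm stat}}$ | $\sqrt{\Delta_{\rm comp}}$ |
|---|---|---|
| Median | 0.250 | 0.500 |
| Quartiles | 0.125 | 0.433 |
| Deciles | 0.050 | 0.300 |
| $[0.01,1)$ | 0.005 | 0.099 |
| $(0,0.9]$ | 0.050 | 0.050 |

Table 1: Square roots of the limiting risks when $\kappa=1$.

**Proposition 2.** *Over sets of $m$ levels, the minimum of $\Delta_{\rm stat}$ is $1/\{4(m+1)^2\}$, attained by equal spacing. The infimum of $\Delta_{\rm comp}$ is $\{1+o(1)\}/(2m)$, attained asymptotically by $u_j=1-\sqrt{1-j/(m+1)}$.*

## 6 Discussion

We have identified the worst-case information about the CSF in a kernel quantile model, and the part of it that efficient algorithms can use. The two agree when all levels below some threshold are modeled and no others are. They can differ greatly when a short range of lower levels is omitted.

The computational lower bounds let $B$ grow faster than any power of $d$, and they do not describe a fixed distribution with $n\to\infty$. We have not proved Theorem 2 with $\zeta=0$; for the exact model, our bound covers statistical query algorithms only. We also make no claim that the $n^{-1/3}$ remainder in Theorem 4 is optimal.

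## Supplementary Materials

### S1 Preliminary Lemmas

If a gap of $U_k$ is shortened by $1/k$ at each end, it becomes empty or a gap of $U$. Hence

$$
\Delta_{\rm stat}(U_k)\le\Delta_{\rm stat}(U)+1/k,\qquad \Delta_{\rm comp}(U_k)\le\Delta_{\rm comp}(U)+2/k. \tag{6}
$$

Also $h_j\le1$ and $\sum_jh_j\le2$. Fix $\mathbf x$ and suppress it from the notation. For $t\in[0,\kappa]$, define the excess check risk

$$
D_u(t)=\int_0^t\{F(z)-u\}_+dz+\int_t^\kappa\{u-F(z)\}_+dz .
$$

It equals $\int_0^t(F-u)$ plus a constant. It is convex and 1-Lipschitz, and it vanishes at $[Q_u]$.

**Lemma 1.** *For every real $g$,*

$$
\{F([g])-u\}(g-Q_u)\ge D_u([g])+(g-\kappa)_+\{F(\kappa)-u\}.
$$

*Proof.* We have $Q_u\ge0$, $F\le u$ on $[0,Q_u]$, and $F\ge u$ beyond $Q_u$. Let $g\in[0,\kappa]$. If $g>Q_u$, then $D_u(g)=\int_{Q_u}^g(F-u)$. Otherwise $D_u(g)=\int_g^{[Q_u]}(u-F)$. Monotonicity of $F$ gives the claim in both cases. Decreasing $g$ below zero increases the left side, since $F(0)=0$. Increasing $g$ above $\kappa$ changes both sides equally. ∎

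The next lemma is a weighted form of quantile rearrangement (Chernozhukov, Fernández-Val and Galichon (2010)).

**Lemma 2.** *Let $z_j\in\{0,1\}$, $F\in[0,1]$, and $\hat F=u_1/2+\sum_jh_jz_j/2$. Then*

$$
(\hat F-F)^2\le\Delta_{\rm stat}(U_k)+\sum_{j=1}^mh_j\{z_j(u_j-F)_++(1-z_j)(F-u_j)_+\}.
$$

*Proof.* Put $\mu_j=(u_j+u_{j+1})/2$ for $0\le j\le m$. Let $\Psi$ interpolate linearly the values

$$
\Psi(\mu_j)=(u_j-F)(u_{j+1}-F)=(\mu_j-F)^2-(u_{j+1}-u_j)^2/4 .
$$

Convexity of the square gives $(\hat F-F)^2\le\Delta_{\rm stat}(U_k)+\Psi(\hat F)$. The segment $[\mu_{j-1},\mu_j]$ has length $h_j/2$, and $\Psi$ has slope $2(u_j-F)$ on it. The slopes increase, so

$$
\Psi(\hat F)\le\Psi(\mu_0)+\sum_jh_jz_j(u_j-F).
$$

Choose $i$ with $F\in[u_i,u_{i+1}]$. Then $\Psi(\mu_i)\le0$, whence $\Psi(\mu_0)\le\sum_jh_j(F-u_j)_+$. Substitution completes the proof. ∎

**Lemma 3.** *In the radial setting, a polynomial $f$ of degree at most $r$ satisfies $\|f\|_{\mathcal H_K}\le e^{1/4}(2d)^{r/2}\max_{\mathbf x}|f(\mathbf x)|$.*

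*Proof.* On the cube,

$$
K(\mathbf x,\mathbf x')=e^{-1/2}\prod_i\Big(\cosh\frac1{2d}+x_ix_i'\sinh\frac1{2d}\Big).
$$

The multilinear monomials are thus orthonormal eigenfunctions under the uniform law. Those of degree at most $r$ have eigenvalue at least $e^{-1/2}(2d)^{-r}$. Apply Parseval's identity. ∎

### S2 Proof of Theorem 1

Take $k=n$. For $u\in U_k$, let $\hat f_u$ minimize the sample mean of $\int_0^{[f(\mathbf X)]}\{Z(t)-u\}dt$ over the ball. Since $|Z-u|\le1/c_0$, this loss is $1/c_0$-Lipschitz in $f(\mathbf X)$. Symmetrization and contraction bound the expected supremum of its population mean minus its sample mean by $2B/(c_0\sqrt n)$ (Ledoux and Talagrand (1991); Bartlett and Mendelson (2002)).

A difference of two population means agrees with the corresponding difference of $ED_u$ up to an expected error $\kappa e_G$. Also $D_u([f_u])\le\zeta$. Therefore

$$
ED_u([\hat f_u(\mathbf X)])\le2B/(c_0\sqrt n)+\zeta+\kappa e_G .
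$$

Define $\hat F=1-\hat S$ as in Lemma 2, with $z_j=\mathbb 1([\hat f_{u_j}(\mathbf x)]<t)$. Integrating that lemma gives

$$
R(\hat S)\le\kappa\Delta_{\rm stat}(U_k)+\sum_jh_jED_{u_j}([\hat f_{u_j}(\mathbf X)]). \tag{7}
$$

The upper bound follows from (6).

For the lower bound, take a gap $(a,b)$ and uniform $\mathbf X$. Independently for each $\mathbf x$, set $P(T=0|\mathbf x)$ equal to $a$ or $b$ with equal probability, and put the remaining mass at $2\kappa$. Zero is a quantile for $u\le a$, and $2\kappa$ is one for $u\ge b$. By Lemma 3, (A2) holds with $B=3\kappa$. At a covariate value absent from the sample, the Bayes risk is $\kappa(b-a)^2/4$. Such values have probability at least $1-n2^{-d}$. ∎

### S3 Proof of Theorem 2

In this section and the next, rescale time so that $\kappa=1$, and assume $\varepsilon<\Delta_{\rm comp}(U)$. Estimators may be taken to have values in $[0,1]$. Choose a gap with rational endpoints $0<a<b<1$ such that, with $\rho=(b-a)/(1-a)$,

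$$
(1-a)^2\rho(1-\rho)=(b-a)(1-b)\ge\Delta_{\rm comp}(U)-\varepsilon/2 . \tag{8}
$$

Let $\eta<\rho/5$ be a small positive constant, and write $\operatorname{sinc}z=(\sin z)/z$. We may assume $\zeta\le1$.

*Step 1: generating covariates.* Let $v$ be the probability density proportional to $\operatorname{sinc}^4(\pi x/2)$. It is symmetric with finite variance, and $\int v(x)e^{2\pi i\lambda x}dx=0$ for $|\lambda|\ge1$. By Poisson summation,

$$
\sum_{l\in\mathbb Z}\theta^{-1}v\{(\alpha+l)/\theta\}=1\qquad\text{for all }\alpha\text{ and all }\theta\ge1. \tag{9}
$$

Given a pair $(\boldsymbol\alpha,y)$, draw $\theta$ uniformly from $[1,1+\eta^2/\sqrt N]$. For each $i$, draw $l_i$ with the probabilities in (9) at $\alpha=\alpha_i$, and set $w_i=(\alpha_i+l_i)/\theta$. Given $\theta$, the $w_i$ are independent with density $v$. Hence $\mathbf w$ is independent of $\theta$.

Discard the pair if $\max_i|w_i|>N$, an event of probability $O(N^{-2})$. Otherwise round each $w_i$ on a dyadic grid to $\bar w_i$, with error at most $N^{-2}$. Let $\mathbf X\in\{-1,1\}^d$ list the binary digits of the grid positions, so $d=O(N\log N)$. The quantity $z=\mathbf s^T\bar{\mathbf w}$ is an affine function of $\mathbf X$, and is $O(N^2)$ on the whole cube. Given $\mathbf X$, the variable $\theta$ remains uniform.

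In the planted case, condition each error on $|e|\le N^{-1/2}$. This changes the law of $2^{O(N^{2/3})}$ pairs by $o(1)$ in total variation. Since $\mathbf s$ has integer entries,

$$
y=\theta z+e' \bmod 1,\qquad |e'|\le3N^{-1/2}. \tag{10}
$$

*Step 2: generating responses.* Let $\Phi$ have period one. It vanishes on an arc of length $\rho-4\eta$, rises linearly to 2 on the two adjacent arcs of length $\eta$, and equals 2 elsewhere. Its Lipschitz constant is $L=2/\eta$. Independently of everything else, set $T^0=0$ with probability $a$, and set $T^0=\Phi(y)$ otherwise. Report $\mathbf X$ and the value of $T^0$ censored at 1.

*Step 3: verifying the model.* For real $z$, let $Q(u|z)$ be the left-continuous quantile function of a variable that equals 0 with probability $a$ and $\Phi(\theta z)$ otherwise. Coupling through $\theta$ shows that $Q(u|z)$ is $2L$-Lipschitz in $z$. By (10), it is within $3LN^{-1/2}$ of the quantile function $Q^0(u|\mathbf X)$ of $T^0$ in the planted case.

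Put $r=\sqrt N/\eta^3$. If $|z|\ge r$, then $\theta z$ is uniform on an interval of length at least $1/\eta$. Thus $P\{\Phi(\theta z)<2\}\le(\rho-2\eta)(1+\eta)<\rho$, and

$$
Q(u|z)=2\qquad\text{for }u\ge b,\ |z|\ge r. \tag{11}
$$

We approximate $Q$ by a positive polynomial operator. Put $\gamma=\zeta/(4L+6)$. Let $M$ be the least odd integer exceeding $20r/\gamma^2$, and let $\mathcal T_M$ be the Chebyshev polynomial of degree $M$.

The function $\{\mathcal T_M(x)/x\}^2$ is a nonnegative polynomial, equal to $\sin^2(M\arcsin x)/x^2$ on $[-1,1]$. It is at most $x^{-2}$ there, and at least $4M^2/\pi^2$ for $|x|\le1/M$. Substitute $x=z/(8r)$ and normalize. This gives a polynomial $\Lambda\ge0$ with

$$
\int_{-8r}^{8r}\Lambda=1,\qquad \int_{\gamma\le|z|\le8r}\Lambda\le\frac{2\pi^2r}{\gamma M}\le\gamma .
$$

Choose a constant integer $l$ with $2\cdot4^{-l}\le\gamma$. For $u\ge b$, define

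$$
f_u(z)=\int_{-4r}^{4r}Q(u|z')\Lambda(z-z')dz'+2\Big(\frac z{2r}\Big)^{2l}.
$$

This is nondecreasing in $u$ for every real $z$. For $|z|\le2r$, the integral is within $(2L+2)\gamma$ of $Q(u|z)$. For $|z|>2r$, the last term exceeds 2. Together with (11), this gives

$$
|f_u(z)-Q(u|z)|\le\zeta/2\ \text{ if }|z|\le r,\qquad f_u(z)\ge3/2\ \text{ if }|z|>r .
$$

For $|z|\le r$, give $T$ the conditional law of $T^0$. For $|z|>r$, give it the quantile function equal to $\min\{Q^0(u|\mathbf X),3/2\}$ when $u<b$ and to $f_u(z)$ when $u\ge b$. This function is nondecreasing. By (11), for large $N$ the modification only moves mass within $(1,\infty)$. Hence $T$ and $T^0$ yield the same censored data.

Take $f_u=0$ for $u\le a$. Every $f_u$ with $u\notin(a,b)$ is now within $\zeta$ of a conditional quantile of $T$. It has degree $O(\sqrt N)$ in $\mathbf X$ and maximum $N^{O(\sqrt N)}$ on the cube. By Lemma 3, the planted data come from $\mathcal P(U,B,\zeta)$ with $B=\exp\{O(\sqrt N\log N)\}$, for every $\mathbf s$.

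*Step 4: the test.* Suppose that an estimator contradicts the theorem. Run it on the generated data, which takes time $\exp\{O(\sqrt N\log N)\}$, and put $\hat F=1-\hat S$. Draw a new observation and an independent uniform $V\in(0,1)$. Declare "null" with probability $\{\mathbb 1(Y<V)-\hat F(V|\mathbf X)\}^2$.

In the null case $T^0$ is independent of $\mathbf X$. The probability of this declaration is then at least $v_0=\int_0^1\operatorname{Var}\{\mathbb 1(T^0<t)\}dt$, computed with uniform $y$.

In the planted case, the marginal law of $y$ is within $o(1)$ of uniform in total variation. The probability is therefore

$$
R(\hat S)+v_0-\int_0^1\operatorname{Var}\{F(t|\mathbf X)\}dt+o(1). \tag{12}
$$

Put $I_t=\mathbb 1\{\Phi(y)<t\}$. For $0<t<1$,

$$
\operatorname{Var}\{F(t|\mathbf X)\}=(1-a)^2\{\operatorname{Var}I_t-E\operatorname{Var}(I_t|\mathbf X)\},
$$

and $\operatorname{Var}I_t\ge\rho(1-\rho)-4\eta-o(1)$. Since $z$ is a function of $\mathbf X$ and $E|z|=O(\sqrt N)$, (10) gives

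$$
\int_0^1E\operatorname{Var}(I_t|\mathbf X)dt\le E|\Phi(y)-\Phi(z)|\le L\eta^2N^{-1/2}E|z|+o(1)=O(\eta)+o(1).
$$

By (8), expression (12) is at most $v_0-\varepsilon/2+O(\eta)+o(1)$. For small $\eta$ the test has constant advantage, contradicting (L). ∎

### S4 Proof of Theorem 3

*Step 1: nearly orthogonal signals.* Choose a rational $\rho_0=l/q\in(\rho-2\eta,\rho-\eta)$, and let $\chi(j)=\mathbb 1(j\bmod q<l)$.

By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most $2^de^{-d/8}$ points. Greedy packing, started at the empty set, therefore gives a family $\mathcal A$ of at least $e^{d/8}-1$ subsets of $\{1,\dots,d\}$ whose sizes and pairwise symmetric differences are at least $d/4$. For $A\in\mathcal A$, let $j=j_A(\mathbf x)$ count the coordinates in $A$ equal to 1, and put

$$
\varphi_A(\mathbf x)=(1-\eta)\operatorname{sinc}^2\Big\{\frac{\eta(j-|A|/2)}{\sqrt d}\Big\}\{\chi(j)-\rho_0\}.
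$$

The function $\operatorname{sinc}^2$ is the characteristic function of a law on $[-2,2]$. The function $\chi-\rho_0$ is a combination of $e^{2\pi isj/q}$, $1\le s<q$, with coefficients of modulus at most one. For large $d$, therefore, $\varphi_A$ is an integral of $e^{i\lambda j}$ over $\lambda\in[\pi/q,2\pi-\pi/q]$ against a complex measure of total variation at most $q$.

Averaging $e^{i\lambda j}$ over one uniform coordinate in $A$ multiplies its modulus by $|\cos(\lambda/2)|$. For $A\ne A'$, we may assume $|A\setminus A'|\ge d/8$. Conditioning on the coordinates in $A'$ gives

$$
|E\varphi_A\varphi_{A'}|\le\beta:=q\Big(\cos\frac\pi{2q}\Big)^{d/8}. \tag{13}
$$

The same argument gives $|E\chi(j_A)-\rho_0|\le\beta$. Using $1-\operatorname{sinc}^2z\le z^2/3$ and $\operatorname{Var}j_A\le d/4$, we obtain

$$
E\varphi_A^2\ge\rho_0(1-\rho_0)-\beta-3\eta. \tag{14}
$$

*Step 2: the distributions.* Let $H_0$ be the uniform distribution function on $[0,\eta]$. Let $H_1$ mix the uniform laws on $[\eta,2\eta]$ and $[\eta,1]$ with weights $1-\eta$ and $\eta$. Take $\mathbf X$ uniform, and set

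$$
F_A(t|\mathbf x)=aH_0(t)+(1-a)\{\rho_0+\varphi_A(\mathbf x)\}H_1(t),\qquad 0\le t\le1 .
$$

Since $\eta\rho_0\le\rho_0+\varphi_A\le1$, the density has the asserted bounds. Place the remaining mass provisionally at 2, and call the resulting quantile function $Q^0(u|j)$. For $u\le a$, it is the constant $\eta u/a$.

Let $W$ be the set of integers $j\in[0,|A|]$ within $\eta^{-3/2}\sqrt d$ of $|A|/2$. Outside $W$ we have $\rho_0+\varphi_A<\rho$, so $Q^0(u|j)=2$ for $u\ge b$. Let $\ell_i$, $i\in W$, be the Lagrange polynomials for the nodes $W$. For $u\ge b$, define

$$
f_u(j)=\sum_{i\in W}Q^0(u|i)\ell_i(j)^2+2\prod_{i\in W}(j-i)^2 .
$$

This agrees with $Q^0(u|j)$ on $W$. At other integers it is at least 2 and nondecreasing in $u$. Replacing $Q^0$ by $f_u$ for $u\ge b$ thus gives a valid quantile function and leaves the censored data unchanged.

The degree of $f_u$ is at most $2|W|=O(\sqrt d)$, and its maximum on the cube is at most $2(|W|+1)d^{2|W|}$. By Lemma 3, the resulting law $P_A$ belongs to $\mathcal P(U,B,0)$ for a suitable $c_1$.

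*Step 3: counting.* We use the standard argument of Blum, Furst, Jackson, Kearns, Mansour and Rudich (1994), in the form of Szörényi (2009). Choose $c_2<1/24$ so small that $\xi=e^{-c_2d}$ satisfies $\xi^2\ge8\beta$ for large $d$.

Suppose that $|\psi(\mathbf x)|\le2$ and that $M\ge1$ sets satisfy $|E\varphi_A\psi|>\xi$. Summing these $\varphi_A$ with suitable signs, (13) and the Cauchy–Schwarz inequality give $M\xi<2(M+M^2\beta)^{1/2}$. Hence $M<8/\xi^2$.

Let $P_0$ and $F_0$ describe the observations when $\varphi_A$ is replaced by zero. For any query, $E_A\phi-E_0\phi=E\varphi_A\psi$, where

$$
\psi(\mathbf x)=(1-a)\Big\{\int\phi(t,1,\mathbf x)dH_1(t)-\phi(1,0,\mathbf x)\Big\}.
$$

Let the oracle answer $E_0\phi$ whenever this is valid, and $E_A\phi$ otherwise. Fix the algorithm's random seed, and let $\hat F$ be its output when every answer is $E_0\phi$. Consider the functions $\psi$ of this run, together with

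$$
\psi^*(\mathbf x)=2(1-a)\int_0^1(\hat F-F_0)H_1\,dt .
$$

All are bounded by 2. At most $8e^{2c_2d}(e^{c_2d}+1)=o(|\mathcal A|)$ sets have $|E\varphi_A\psi|>\xi$ for any of them. For every other $A$, the algorithm returns the same $\hat F$, and expanding the square gives

$$
E\int_0^1(\hat F-F_A)^2dt\ge(1-a)^2E\varphi_A^2\int_0^1H_1^2dt-\xi .
$$

Here $\int H_1^2\ge(1-2\eta)(1-\eta)^2$. By (8) and (14), the right side is at least $\Delta_{\rm comp}(U)-\varepsilon/2-O(\eta)-o(1)$. Averaging over $A$ and the seed, with $\eta$ small, proves the theorem. ∎

### S5 Proofs of Theorem 4 and Corollary 1

The main step is the following inequality, valid at each $\mathbf x$ for arbitrary $g_1,\dots,g_m$:

$$
\int_0^\kappa(F_g-F)^2dt\le\kappa\Delta_{\rm comp}(U_k)+\sum_{j=1}^m\omega_j\{F(t_j)-u_j\}(g_j-Q_{u_j}). \tag{15}
$$

Write $a=u_J$, $b=u_{J+1}$, and $w=1+a-2p\in[0,1]$. On $[0,t_J]$, apply Lemma 2 with $z_j=\mathbb 1(j<J,\ t_j<t)$. The terms with $j\ge J$ total at most $2(F-a)_+$, so

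$$
\int_0^{t_J}(F_g-F)^2\le t_J\Delta_{\rm comp}(U_k)+\sum_{j<J}h_jD_{u_j}(t_j)+2\int_0^{t_J}(F-a)_+ .
$$

On $(t_J,\kappa]$, use the identity

$$
(p-F)^2=(p-a)(1-p)+(a-F)(1-F)+w(F-p).
$$

The interval $(a,p)$ is a gap of $U_k$, and $p=b$ whenever $w>0$. The right side is therefore at most $\Delta_{\rm comp}(U_k)+(a-F)_++w(F-b)$. Adding the two parts gives

$$
\int_0^\kappa(F_g-F)^2\le\kappa\Delta_{\rm comp}(U_k)+\sum_{1\le j\le J}\omega_jD_{u_j}(t_j)+w\int_{t_J}^\kappa(F-b). \tag{16}
$$

This includes $J=0$, when $a=t_J=0$. Lemma 1 bounds the sum in (16) by the terms $j\le J$ of (15). If $J=m$, then $w=0$ and (15) follows.

Otherwise put $s=\kappa-t_J>0$ and $r=g_{J+1}-\kappa\ge0$. By Lemma 1, term $J+1$ of (15) is at least

$$
\omega_{J+1}\big(D_b(\kappa)+r\{F(\kappa)-b\}\big).
$$

If $r\ge s$, then $\omega_{J+1}r=ws$, and $\int_{t_J}^\kappa(F-b)\le s\{F(\kappa)-b\}$. If $r<s$, then $\omega_{J+1}=w$, and splitting the integral at $\kappa-r$ bounds it by $D_b(\kappa)+r\{F(\kappa)-b\}$. In both cases this term covers the last term of (16), which proves (15).

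We finish with the usual analysis of projected gradient steps (Zinkevich (2003)). Update (5) decreases $\|g_j-f_{u_j}\|^2_{\mathcal H_K}$ by at least

$$
2\nu\omega_j\{Z_i(t_j)-u_j\}(g_j-f_{u_j})(\mathbf X_i)-\nu^2\omega_j^2/c_0^2 .
$$

By (4), $\sum_j\omega_j\le5$ and $\sum_j\omega_j^2\le7$. Summing over $i$ and $j$ gives

$$
\frac1n\sum_{i,j}\omega_j\{Z_i(t_j)-u_j\}(g_j-f_{u_j})(\mathbf X_i)\le\frac{mB^2}{2\nu n}+\frac{7\nu}{2c_0^2}=\frac B{c_0}\sqrt{\frac{7m}n}.
$$

At step $i$, the quantities $g_j$, $t_j$, and $\omega_j$ depend only on $\mathbf X_i$, $\hat G$, and earlier observations. Since $|g_j-f_{u_j}|\le2B$, replacing $Z_i$ by $F(\cdot|\mathbf X_i)$ changes the expectation by at most $10Be_G$. Then replacing $f_{u_j}$ by $Q_{u_j}$ changes it by at most $5\zeta$. Inequality (15), Jensen's inequality, (6), and $m\le k$ prove Theorem 4.

For Corollary 1, take $\hat G=G$, a large constant $k$, and $n$ a large multiple of $k(1+B^2)$. The lower bound is Theorem 2. ∎

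### S6 Proofs of the Propositions

*Proposition 1.* Take $k=n$. Run (5) separately at each level $u$, with weight one and step $c_0B/\sqrt n$. Replace $Z_i$ by 1 whenever $g(\mathbf X_i)>\kappa$. In that case $Q_u\le\kappa$ gives $(1-u)(g-Q_u)\ge D_u(\kappa)$. In the other case Lemma 1 applies.

The calculation in S5 bounds the average of $ED_u([g(\mathbf X)])$ over the iterates by $B/(c_0\sqrt n)+\zeta+2Be_G$. By convexity, the average of the clipped iterates satisfies the same bound. Apply (7) and (6). ∎

*Proposition 2.* The first claim holds because the $m+1$ maximal gaps have total length one. For the stated levels, every gap satisfies

$$
(b-a)(1-b)\le\int_a^b(1-u)du\le\frac1{2(m+1)} .
$$

Conversely, let $c=\Delta_{\rm comp}(U)$ for any set of $m$ levels. Every gap has length at most $2\sqrt c$, since $\Delta_{\rm stat}\le c$. Summing over the maximal gaps gives

$$
\frac12=\sum\Big\{(b-a)(1-b)+\frac{(b-a)^2}2\Big\}\le(m+1)c+\sqrt c .
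$$

Hence $c\ge\{1-o(1)\}/(2m)$. ∎
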